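# Optimal Threshold Averaging of Scoring Rules for Tail Inference

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tail models in the Fréchet domain can be ranked by scoring normalized upper order statistics and averaging the scores over thresholds. This paper determines how efficient such an average can be. The expected score difference extends analytically to a disc of complex tail indices. We show that the smallest asymptotic variance over all threshold weights is the geometric mean of its squared modulus on the boundary circle, and that this bound holds in every finite Pareto sample. The best efficiency is therefore a product over the complex tail indices at which the two models tie. For Energy scores, including the CRPS, we prove that there are no such ties besides the real one. Suitably averaged, every Energy score is as efficient as the logarithmic score and yields an estimator asymptotically equivalent to the Hill estimator. Negative weights are unavoidable for this, whereas positive weights suffice for estimation with the quadratic score. Other proper scores lose information that no weights recover.

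## 1. Introduction

Large insurance claims are scarce, so a comparison of claim-severity models should waste little of the information they contain. Proper scoring rules are the usual tool for comparing predictive distributions [11], but finite expected scores do not separate tail indices [4]. Bladt and Øhlenschlæger [3] therefore score the $k$ largest observations after dividing them by the next largest. They plot the result against $k$ and rank models by the mean of this curve over a range of $k$.

The limit theory in [3] concerns a single $k$. In that setting, Segers [17] showed that the logarithm gives the smallest asymptotic variance, which favours the logarithmic score and the Hill estimator. The ranking procedure, however, uses many values of $k$. This raises the question studied here: *given the curve produced by a scoring rule, how much of the information about the tail index can an average over thresholds recover?*

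Averaging over thresholds has been studied for particular estimators. Resnick and Stărică [15, 16] smooth the Hill and moment estimators, and kernel estimators [5] are in effect weighted averages of Hill estimators. Drees [7] and Segers [18] optimize mixtures of Pickands-type estimators, while [2] averages trimmed Hill statistics. We are not aware of a solution for a general score, or of an optimization over thresholds for the CRPS or the Energy score.

Our approach is to let the tail index be complex. Write $m(\gamma)$ for the expected score difference of two models under a Pareto law with index $\gamma$, and $\gamma_G$ for the true index. At a single threshold, the asymptotic variance is the *arithmetic* mean of $|m(\gamma)-m(\gamma_G)|^2$ over the circle $|\gamma-\gamma_G|=\gamma_G$. The best threshold average replaces it by the *geometric* mean. The tool is Szegő's theorem, as used in linear prediction [12]. The resulting loss of information is the one familiar from noncanonical moving-average representations [14].

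We make three contributions. First, we find the optimal variance and efficiency for an arbitrary score, together with a matching finite-sample bound. Second, we prove that every Energy score can be made fully efficient, for ranking and for estimation, but not with nonnegative weights. Third, we give explicit examples in which averaging reverses the order of two scoring rules or fails to restore efficiency.

Section 2 collects the background, and Section 3 defines the averages. Section 4 contains the results and proofs. Section 5 gives examples, and Section 6 concludes.

## 2. Background and Preliminaries

### 2.1. Proper Scoring Rules

Scores are positively oriented. For a distribution $F$ with density $f$ and independent $Z,Z'\sim F$, put
$$
\mathrm{LogS}(F,y)=\log f(y),\qquad \mathrm{ES}_\beta(F,y)=\tfrac12\mathbb E|Z-Z'|^\beta-\mathbb E|Z-y|^\beta,\quad 0<\beta<2 .
$$
The case $\beta=1$ is the CRPS. Let $F_\gamma(y)=1-y^{-1/\gamma}$, $y\ge1$, be the Pareto distribution, with density $f_\gamma$.

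### 2.2. Extreme Value Theory Framework

Let $Y_1,\dots,Y_n$ be positive and i.i.d. with distribution $G$, tail quantile function $U$ and tail index $\gamma_G>0$. The order statistics are $Y_{n,1}\le\dots\le Y_{n,n}$, and $Y^\circ\sim F_{\gamma_G}$. Define
$$
r(v,u)=\gamma_G^{-1}\log\frac{U(e^{v+u})}{U(e^v)}-u,\qquad H_\xi(u)=\int_0^u e^{\xi v}\,dv .
$$

**Assumption 1.** There are $\xi\le0$ and a function $A\to0$ of constant sign, with $|A|$ regularly varying of index $\xi$, such that $\gamma_G\,r(v,u)/A(e^v)\to H_\xi(u)$ as $v\to\infty$, for all $u\ge0$. Moreover, $k\to\infty$, $k/n\to0$ and $\sqrt kA(n/k)\to\lambda\in\mathbb R$.

This is the usual second-order condition. By Potter's bounds and [13, Theorem B.2.18], for every $\varepsilon>0$ there are $C$ and $v_0$ such that
$$
|r(v,u)|\le\varepsilon(1+u),\qquad |r(v,u)|\le C|A(e^v)|e^{\varepsilon u},\qquad v\ge v_0,\ u\ge0. \tag{2.1}
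$$

### 2.3. The Hardy Space

The space $H^2$ consists of the functions $f(z)=\sum c_lz^l$ on the unit disc with
$$
\|f\|^2=\sum|c_l|^2=\frac1{2\pi}\int_{-\pi}^\pi|f(e^{i\theta})|^2d\theta<\infty .
$$
For $f\not\equiv0$, let $\mathrm{GM}(f)=\exp\{\frac1{2\pi}\int_{-\pi}^\pi\log|f(e^{i\theta})|^2d\theta\}>0$. We use three classical facts [10, 12].

- **(H1)** $|f(0)|^2\le \mathrm{GM}(f)\le\|f\|^2$.
- **(H2)** (Szegő) The infimum of $\|fP\|^2$ over polynomials with $P(0)=1$ equals $\mathrm{GM}(f)$.
- **(H3)** If $f(0)=0\ne f'(0)$, then $|f'(0)|^2/\mathrm{GM}(f)=e^{-2|\nu|}\prod|z_i|^2$. Here the $z_i$ are the other zeros of $f$ in the disc, counted with multiplicity, and $|\nu|$ is the mass of the measure $\nu$ defining the singular inner factor of $f$. This measure does not charge an open arc across which $f$ continues analytically.

Throughout, $s=1/(1+z)$. This maps the disc onto the half-plane $\operatorname{Re}s>1/2$, and we regard functions of $z$ also as functions of $s$. For $\phi\in L^2=L^2((0,\infty),e^{-u}du)$, set
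$$
T\phi(z)=s\int_0^\infty\phi(u)e^{-su}du .
$$
The map $T$ sends the $l$th Laguerre polynomial to $(-z)^l$, so it is unitary from $L^2$ onto $H^2$. For $0<t\le1$, let
$$
\phi_t(u)=t^{-1}\phi(u+\log t)\,\mathbf 1\{u>-\log t\}.
$$
Then $t\mapsto\phi_t$ is continuous in $L^2$, and
$$
\|\phi_t\|=t^{-1/2}\|\phi\|,\qquad T\phi_t=t^{s-1}\,T\phi. \tag{2.2}
$$

## 3. Methodology for Threshold Averaging

Let $h$ be a function on $[1,\infty)$ with $0<\sigma^2:=\operatorname{Var}h(Y^\circ)<\infty$. For ranking, $h=S(F_{\gamma_1},\cdot)-S(F_{\gamma_2},\cdot)$. For estimation, $h=\partial_\gamma S(F_\gamma,\cdot)$. The score curve is
$$
D_j(h)=\frac1j\sum_{i=1}^jh\!\left(\frac{Y_{n,n-i+1}}{Y_{n,n-j}}\right),\qquad j=1,\dots,k,
$$
and the Hill estimator is $\hat\gamma_H=D_k(\log)$.

**Definition 1.** A *weight* is a signed measure $w$ on $(0,1]$ with total mass one and $\int t^{-1/2}|w|(dt)<\infty$. Its threshold average is
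$$
\bar D_k(h,w)=\int D_{\lceil kt\rceil}(h)\,w(dt).
$$

A single threshold corresponds to $w=\delta_1$, and the summary used in [3] to a uniform distribution on an interval. Under Pareto data, all these averages have the same expectation, so signed weights do not affect propriety there.

The function $m(\gamma)=\int_1^\infty h(y)f_\gamma(y)\,dy$ is analytic in the complex disc $|\gamma-\gamma_G|<\gamma_G$. Put
$$
\psi(u)=h(e^{\gamma_Gu})-m(\gamma_G),\qquad M(z)=m(\gamma_G(1+z))-m(\gamma_G),\qquad W(z)=\int t^{s-1}w(dt).
$$
Then $M=T\psi$ and $M(0)=0$, while $W$ is bounded and analytic with $W(0)=1$. By (2.2), the function $\psi_w=\int\psi_t\,w(dt)$ satisfies $T\psi_w=MW$. We write
$$
V(w)=\|MW\|^2,\qquad \operatorname{eff}(w)=\frac{M'(0)^2}{V(w)},\qquad \operatorname{eff}^*=\sup_w\operatorname{eff}(w).
$$
Here $M'(0)^2=\gamma_G^2m'(\gamma_G)^2$ is the asymptotic variance of the plug-in estimator $m(\hat\gamma_H)$. Since $MW=M'(0)z+O(z^2)$, we have
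$$
V(w)=M'(0)^2+\|MW-M'(0)z\|^2 . \tag{3.1}
$$
For the logarithmic score, $h$ is affine in $\log y$, so $M$ is linear and $\operatorname{eff}(\delta_1)=1$.

## 4. Asymptotic Results

### 4.1. Optimal Averaging of Tail Scores

We begin with the limit distribution of a threshold average, under the derivative condition used in [3, 17].

**Assumption 2.** The function $h$ is locally absolutely continuous, and $|h'(y)|\le Ky^{\rho-1}$ for some $K$ and some $0<\rho<1/(2\gamma_G)$.

We may take $Y_i=U(e^{E_i})$, where the $E_i$ are i.i.d. standard exponential with decreasing order statistics $E_{(1)}>\dots>E_{(n)}$. By Rényi's representation, the following holds for each $j$:

**(R)** Given $E_{(j+1)},\dots,E_{(n)}$, the differences $E_{(i)}-E_{(j+1)}$, $i\le j$, are the order statistics of $j$ i.i.d. standard exponential variables.

Let $X_1,\dots,X_k$ be these differences for $j=k$, in random order.

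**Theorem 3.** *Let Assumptions 1 and 2 hold, and put $z_\xi=\xi/(1-\xi)$. For every weight $w$,*
$$
\sqrt k\,\{\bar D_k(h,w)-m(\gamma_G)\}=\frac1{\sqrt k}\sum_{i=1}^k\psi_w(X_i)+\frac{\lambda}{\gamma_G(1-\xi)}\frac{M(z_\xi)W(z_\xi)}{z_\xi}+o_{\mathbb P}(1),
$$
*where the last quotient is read as $M'(0)$ if $\xi=0$. In particular, the limit is normal with variance $V(w)$. If $G$ is Pareto and $k\to\infty$, the expansion holds with $\lambda=0$, in mean square, and without Assumption 2.*

Thus the score and the weight enter only through the product $MW$. For the proof, set
$$
D_j^\circ=\frac1j\sum_{i\le j}\psi(E_{(i)}-E_{(j+1)}),\qquad B_j=e^{E_{(k+1)}-E_{(j+1)}} .
$$
For Pareto $G$, we have $D_j(h)-m(\gamma_G)=D_j^\circ$. The variable $B_j$ is Beta$(j+1,k-j)$ for $j<k$, and $B_k=1$. Hence $\mathbb EB_j^{-1}=k/j$, and $B_{\lceil kt\rceil}\to t$ in probability.

**Lemma 4.** *Fix $t\in(0,1]$. In (b) and (c), let $j=\lceil kt\rceil$.*

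*(a) For real $\phi\in L^2$ and $j\le k$, $\ \mathbb E\big[D_j^\circ\sum_{i\le k}\phi(X_i)\big]=\mathbb E\langle\psi_{B_j},\phi\rangle$.*

*(b) The difference $\sqrt kD_j^\circ-k^{-1/2}\sum_{i\le k}\psi_t(X_i)$ tends to zero in mean square, and its second moment is at most $4\sigma^2/t$.*

*(c) Under Assumptions 1 and 2, let $\Omega_n=\{|E_{(k+1)}-\log(n/k)|\le1\}$ and*
$$
\Delta_n(t)=\mathbf 1_{\Omega_n}\sqrt k\,\{D_j(h)-m(\gamma_G)-D_j^\circ\}.
$$
*Then $\mathbb P(\Omega_n)\to1$. For large $n$, $\mathbb E\Delta_n(t)^2\le C/t$ for all $t$, where $C$ depends on $h$ only through $K$ and $\rho$. Moreover, in mean,*
$$
\Delta_n(t)\to\frac{\lambda\,t^{-\xi}}{\gamma_G}\int_0^\infty\psi'(u)H_\xi(u)e^{-u}du .
$$

*Proof of Lemma 4.* (a) Condition as in (R). Since $D_j^\circ$ has conditional mean zero, only the $j$ largest $X_i$ contribute. Their contribution is $\int\psi(u)\phi(u-\log B_j)e^{-u}du=\langle\psi_{B_j},\phi\rangle$.

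(b) The two terms are centred, with variances $k\sigma^2/j\le\sigma^2/t$ and $\sigma^2/t$. By (a), their covariance is $\mathbb E\langle\psi_{B_j},\psi_t\rangle$. The inner product converges in probability to $\sigma^2/t$. Its absolute value is at most $\sigma^2(tB_j)^{-1/2}$, which has bounded second moment. Hence the covariance converges to $\sigma^2/t$.

(c) Since $E_{(k+1)}-\log(n/k)\to0$ in probability, $\mathbb P(\Omega_n)\to1$. Put
$$
\chi(v,u)=\frac{\psi(u+r(v,u))-\psi(u)}{A(e^v)},
$$
and note that $u+r(v,u)\ge0$. We have $|\psi'(u)|\le\gamma_GKe^{\rho\gamma_Gu}$. Taking $\varepsilon$ small in (2.1) therefore gives $|\chi(v,u)|\le Ce^{\eta u}$ for $v\ge v_0$, with some $\eta<1/2$. Also, $\chi(v,u)\to\psi'(u)H_\xi(u)/\gamma_G$ for almost every $u$. Now
$$
\Delta_n(t)=\mathbf 1_{\Omega_n}\sqrt kA(n/k)\cdot\frac{A(e^{E_{(j+1)}})}{A(n/k)}\cdot\frac1j\sum_{i\le j}\chi\big(E_{(j+1)},E_{(i)}-E_{(j+1)}\big).
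$$
The middle factor tends to $t^{-\xi}$ in probability. On $\Omega_n$, it is at most $CB_j^{-1/2}$ by Potter's bounds. By (R), the last factor has bounded conditional second moment and conditional variance $O(1/j)$ on $\Omega_n$. Its conditional mean converges by dominated convergence. This gives the moment bound and convergence in probability, and hence convergence in mean. ∎

*Proof of Theorem 3.* Integrate (b) and (c) against $w$. Minkowski's inequality and dominated convergence apply because $\int t^{-1/2}|w|(dt)<\infty$. It remains to note that $\int t^{-\xi}w(dt)=W(z_\xi)$. Also, integration by parts shows that $\int\psi'H_\xi e^{-u}du$ equals $M(z_\xi)/\xi$ for $\xi<0$ and $M'(0)$ for $\xi=0$. For Pareto $G$, only (b) is needed. ∎

We can now state the main result.

**Theorem 5.** *(i) We have*
$$
\inf_wV(w)=\mathrm{GM}(M)=\exp\left\{\frac1{2\pi}\int_{-\pi}^{\pi}\log\big|m(\gamma_G+\gamma_Ge^{i\theta})-m(\gamma_G)\big|^2d\theta\right\}.
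$$
*The infimum is the same over finitely supported weights.*

*(ii) If $G$ is Pareto, then for every $k<n$ and all real $w_1,\dots,w_k$ with sum one,*
$$
k\operatorname{Var}\Big(\sum_{j\le k}w_jD_j(h)\Big)\ge\mathrm{GM}(M).
$$
*The minimum of the left-hand side converges to $\mathrm{GM}(M)$ as $k\to\infty$.*

*(iii) Suppose that $m'(\gamma_G)\ne0$ and $h(y)=O(y^\rho)$ for some $0<\rho<1/(2\gamma_G)$. Suppose also that $h$ is not a.e. equal to $m(\gamma_G)$ on any interval $(1,y_0)$. Then*
$$
\operatorname{eff}^*=\prod_i\left|\frac{\zeta_i}{\gamma_G}-1\right|^2,
$$
*where $\zeta_i$ runs, with multiplicity, through the complex solutions of $m(\zeta)=m(\gamma_G)$ with $0<|\zeta-\gamma_G|<\gamma_G$.*

*Proof.* (i) By (H1),
$$
V(w)\ge\mathrm{GM}(M)\,\mathrm{GM}(W)\ge\mathrm{GM}(M).
$$
Conversely, $\delta_1$ has $W=1$, and for $l\ge1$ the density $(-\log t)^{l-1}/(l-1)!$ has $W=s^{-l}=(1+z)^l$. So every real polynomial with $P(0)=1$ is the transform of a weight. Since $|M(e^{i\theta})|$ is even, taking real parts of the coefficients of $P$ does not increase $\|MP\|$. Hence (H2) gives equality.

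To obtain finite support, move the mass of $(0,\delta]$ to the point $1$ and discretize the rest. By (2.2) and the continuity of $t\mapsto\psi_t$, this changes $\psi_w$ by an arbitrarily small amount.

(ii) Let $w=\sum_jw_j\,\mathrm{Law}(B_j)$, which is a weight. Lemma 4(a) with $\phi=\psi_w$ and the Cauchy–Schwarz inequality give
$$
\|\psi_w\|^2=\mathbb E\Big[\sum_jw_jD_j^\circ\sum_i\psi_w(X_i)\Big]\le\operatorname{Var}\Big(\sum_jw_jD_j^\circ\Big)^{1/2}\sqrt k\,\|\psi_w\| .
$$
Thus $k\operatorname{Var}(\sum w_jD_j)\ge V(w)\ge\mathrm{GM}(M)$. The convergence follows from (i) and the mean-square part of Theorem 3.

(iii) By (i) and (H3), it suffices to show that $\nu=0$. The integral $T\psi$ is analytic for $\operatorname{Re}s>\rho\gamma_G$, so $M$ continues across the circle except possibly at $z=-1$. Hence $\nu$ is concentrated at $-1$, and the singular factor is $e^{-|\nu|(2s-1)}$. This is a constant multiple of $t^{s-1}$ with $t=e^{-2|\nu|}$. By (2.2), $\psi=\phi_t$ for some $\phi\in L^2$, so $\psi$ vanishes a.e. on $(0,2|\nu|)$. The hypothesis forces $\nu=0$. ∎

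The same constant governs bias-free averages and nonlinear uses of the curve. Below, $\Phi$ is the standard normal distribution function.

**Corollary 6.** *(i) Let $\xi<0$ and $M(z_\xi)\ne0$. Among weights with $W(z_\xi)=0$, which are those that cancel the bias in Theorem 3, the infimum of $V(w)$ is $(1-1/\xi)^2\,\mathrm{GM}(M)$.*

*(ii) Let $m(\gamma_G)=0\neq m'(\gamma_G)$, and let the data be Pareto with index $\gamma_G(1+\theta/\sqrt k)$, where $\theta\ne0$. The sign of $\bar D_k(h,w)$ gives the wrong ranking with limiting probability $\Phi(-|\theta|\sqrt{\operatorname{eff}(w)})$.*

*More generally, fix distinct $t_1,\dots,t_d\in(0,1]$. Suppose a rule ranks the two models according to whether $(\sqrt kD_{\lceil kt_l\rceil}(h))_{l\le d}$ lies in a fixed Borel set with Lebesgue-null boundary. Its limiting error probability, averaged over $\pm\theta$, is at least $\Phi(-|\theta|\sqrt{\operatorname{eff}^*})$.*

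*Proof.* (i) Write $W=(1-z/z_\xi)W_1$, where $W_1\in H^2$ and $W_1(0)=1$. Apply (H1) and (H2) as before to $M(z)(1-z/z_\xi)$, whose geometric mean is $\mathrm{GM}(M)/z_\xi^2$.

(ii) The curve is a function of $k$ i.i.d. exponential variables with mean $1+\theta/\sqrt k$. This model is locally asymptotically normal with score $u-1$, and $\langle\psi_t,u-1\rangle=M'(0)$ by (2.2). Theorem 3 and Le Cam's third lemma give $\sqrt k\bar D_k(h,w)\to N(\theta M'(0),V(w))$ in distribution, which proves the first claim.

In the same way, the vector converges to $N(\theta M'(0)\mathbf 1,\Sigma)$. The matrix $\Sigma$ is invertible because the functions $t_l^{s-1}M$ are linearly independent. By the Neyman–Pearson lemma, the averaged error is at least $\Phi(-|\theta M'(0)|(\mathbf 1^\top\Sigma^{-1}\mathbf 1)^{1/2})$. Finally, $1/(\mathbf 1^\top\Sigma^{-1}\mathbf 1)$ is the minimum of $V(w)$ over weights supported on $\{t_l\}$, and so it is at least $\mathrm{GM}(M)$. ∎

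For the logarithmic score, the factor $(1-1/\xi)^2$ is the known cost of removing the bias [8].

### 4.2. Ranking with the Energy Score

Fix $\beta\in(0,2)$ and $\gamma_1,\gamma_2\in(0,1/\beta)$. Let
$$
h=\mathrm{ES}_\beta(F_{\gamma_1},\cdot)-\mathrm{ES}_\beta(F_{\gamma_2},\cdot)\ \text{ if }\gamma_1\ne\gamma_2,\qquad h=\partial_\gamma \mathrm{ES}_\beta(F_\gamma,\cdot)\big|_{\gamma=\gamma_1}\ \text{ if }\gamma_1=\gamma_2 .
$$
Away from a zero of $m$, every weight gives a consistent ranking. We therefore evaluate efficiency at a zero, as in Corollary 6(ii).

**Theorem 7.** *The function $m$ has exactly one zero $\gamma_*$ in $(0,1/\beta)$. It is simple and lies between $\gamma_1$ and $\gamma_2$. Suppose that $\gamma_G=\gamma_*$.*

*(i) There is a weight $w_*$, consisting of an atom at $1$ and a density, with $\operatorname{eff}(w_*)=1$. Under Assumption 1,*
$$
\bar D_k(h,w_*)=m'(\gamma_*)(\hat\gamma_H-\gamma_*)+o_{\mathbb P}(k^{-1/2}).
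$$

*(ii) The supremum of $\operatorname{eff}(w)$ over nonnegative weights is strictly less than one.*

The proof rests on a closed form for the Energy divergence between Pareto laws. For $\operatorname{Re}x>0$, define
$$
R(x)=\frac{\Gamma(1+\beta)\,\Gamma(x+1-\beta/2)}{x\,\Gamma(x+\beta/2)} .
$$

**Lemma 8.** *(a) For $\gamma,\gamma'<1/\beta$, put $a=1/\gamma-\beta/2$ and $x=1/\gamma'-\beta/2$. Then*
$$
\int\{\mathrm{ES}_\beta(F_{\gamma'},y)-\mathrm{ES}_\beta(F_\gamma,y)\}\,dF_{\gamma'}(y)=\frac{(a-x)\{R(x)-R(a)\}}{2(a+x)} . \tag{4.1}
$$

*(b) On $(0,\infty)$, $-2/x<R'(x)/R(x)<0$. In the open first quadrant, $\operatorname{Im}R<0$. Also, $R(x)=O(|x|^{-\beta})$ as $|x|\to\infty$.*

*(c) The function $h$ satisfies $|h'(y)|\le Ky^{\beta/2-1}$. So do the functions $\partial_\gamma^l\mathrm{ES}_\beta(F_\gamma,\cdot)$, $l=1,2,3$, uniformly for $\gamma$ in compact subsets of $(0,1/\beta)$.*

*Proof of Lemma 8.* (a) Let $p=1/\gamma$ and $p'=1/\gamma'$, and let $Z\sim F_\gamma$ and $Z'\sim F_{\gamma'}$ be independent. A beta integral gives
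$$
\mu(p):=\mathbb E(Z-1)^\beta=\frac{\Gamma(1+\beta)\Gamma(p-\beta)}{\Gamma(p)}=\frac{aR(a)}{a-\beta/2}.
$$
The minimum of $Z$ and $Z'$ is Pareto with exponent $p+p'$. Independently of its value, it is attained by $Z'$ with probability $p'/(p+p')$, and then $Z/Z'\sim F_\gamma$. Together with the symmetric case, this gives
$$
\mathbb E|Z-Z'|^\beta=\frac{p'\mu(p)+p\,\mu(p')}{a+x}.
$$
Consequently,
$$
\mathbb E\,\mathrm{ES}_\beta(F_\gamma,Z')=\frac{p\,\mu(p)}{2a}-\mathbb E|Z-Z'|^\beta=\frac{(a-x)R(a)+2xR(x)}{2(a+x)}-\mu(p').
$$
Subtracting this from its value at $a=x$ gives (4.1).

(b) With $\ell=\Gamma'/\Gamma$, we have $\log x=\int_0^1\ell(x+c)\,dc$ and
$$
\log R(x)=\log\Gamma(1+\beta)-\int_0^1\eta(c)\,\ell(x+c)\,dc .
$$
Here $\eta=1-\operatorname{sgn}(1-\beta)$ between $\beta/2$ and $1-\beta/2$, and $\eta=1$ elsewhere. Thus $0\le\eta\le2$, and $\eta=1$ near the endpoints. Now $\ell'>0$ on $(0,\infty)$, and $\operatorname{Im}\ell>0$ in the first quadrant. Comparing the two integrals gives $-2/x<R'/R<0$ and $-2\arg x<\arg R(x)<0$, respectively. The last claim is Stirling's formula.

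(c) Each of these functions equals a constant minus $\int_1^\infty|v-y|^\beta g(v)\,dv$. Here $g$ is a difference or a $\gamma$-derivative of Pareto densities, so $\int g=0$ and $|g(v)|\le Cv^{-1-\beta/2}$. Using $\int g=0$, the derivative in $y$ is
$$
-\beta\int_1^\infty\{\operatorname{sgn}(y-v)|y-v|^{\beta-1}-y^{\beta-1}\}\,g(v)\,dv .
$$
After scaling $v$ by $y$, its absolute value is at most
$$
C\beta\,y^{\beta/2-1}\int_0^\infty\big|\operatorname{sgn}(1-v)|1-v|^{\beta-1}-1\big|\,v^{-1-\beta/2}dv .
$$
The last integral is finite for $0<\beta<2$. ∎

*Proof of Theorem 7.* Put $a_i=1/\gamma_i-\beta/2$, $R_i=R(a_i)$ and $x=1/\gamma-\beta/2$. Let
$$
\kappa=\frac{R_2-R_1}{2(a_1-a_2)}\ \text{ if }a_1\ne a_2,\qquad \kappa=-\tfrac12R'(a_1)\ \text{ if }a_1=a_2 .
$$
By Lemma 8(b), $\kappa>0$. Subtracting two instances of (4.1), or differentiating one, gives
$$
m(\gamma)=\frac{C_0\,x\,Q(x)}{(x+a_1)(x+a_2)},\qquad Q(x)=\frac{R_1+R_2}2-R(x)+\kappa\Big(x-\frac{a_1a_2}{x}\Big), \tag{4.2}
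$$
where $C_0=a_1-a_2$ in the first case and $C_0=-\gamma_1^{-2}$ in the second. By Lemma 8(c), $m$ is analytic for $\operatorname{Re}x>0$, so (4.2) holds on this half-plane.

By Lemma 8(b), $\operatorname{Im}Q>0$ in the open first quadrant, and $Q'>0$ on $(0,\infty)$. By conjugation, $Q$ has at most one zero in $\operatorname{Re}x>0$, and it is real and simple. If $a_1=a_2$, then $Q(a_1)=0$. Otherwise, (4.1) shows that $m(\gamma_1)>0>m(\gamma_2)$. This proves the first assertion. Denote the zero of $Q$ by $x_*$.

(i) Now $x=s/\gamma_G-\beta/2$ and $z=-(x-x_*)/(x+\beta/2)$. Define
$$
W_*=\frac{M'(0)z}{M(z)}=C_1\frac{(x-x_*)(x+a_1)(x+a_2)}{(x+\beta/2)\,x\,Q(x)}, \tag{4.3}
$$
where $C_1>0$ because $W_*=1$ at $x_*$. This function is analytic for $\operatorname{Re}s>\beta\gamma_G/2$, and $\beta\gamma_G/2<1/2$. Fix $s_0$ strictly between these two numbers. As $|s|\to\infty$ in $\operatorname{Re}s\ge s_0$, Lemma 8(b) gives
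$$
W_*=c\Big(1+\frac{x_0-x_*-\beta/2}{x}+o(|x|^{-1})\Big),\qquad c=\frac{C_1}\kappa>0,\quad x_0=a_1+a_2-\frac{R_1+R_2}{2\kappa}. \tag{4.4}
$$
By the Paley–Wiener theorem, $W_*=c+\int_0^1t^{s-1}\omega(t)\,dt$ for a real function $\omega$ with
$$
\int_0^1\omega(t)^2t^{2s_0-1}dt=\frac1{2\pi}\int_{\mathbb R}|W_*(s_0+i\tau)-c|^2d\tau<\infty. \tag{4.5}
$$
Since $2s_0<1$, the Cauchy–Schwarz inequality gives $\int t^{-1/2}|\omega(t)|\,dt<\infty$. Thus $w_*=c\,\delta_1+\omega(t)\,dt$ is a weight with $MW_*=M'(0)z$.

Assumption 2 holds with $\rho=\beta/2$. The pair $(m'(\gamma_*)\log,\ \delta_1)$ has the same product $MW$ as $(h,w_*)$. Applying Theorem 3 to both pairs proves (i).

(ii) We first show that $x_0\le x_*$. If $a_1=a_2$, then $R_1/\kappa>a_1$ by Lemma 8(b), so $x_0<a_1=x_*$.

Otherwise, assume $a_1>a_2$, and put $\bar a=(a_1+a_2)/2$ and $\tilde a=a_1a_2/\bar a$. Since $x^2R(x)$ is increasing, $R_1/R_2\ge(a_2/a_1)^2$. Therefore
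$$
\frac{R_1+R_2}{2\kappa}\ge\frac{a_1^2+a_2^2}{a_1+a_2},\qquad \kappa\bar a\le\frac{R_2\bar a^2}{a_1^2}\le R(\tilde a).
$$
The first inequality says that $x_0\le\tilde a$. If $x_0>0$, it follows that
$$
Q(x_0)/\kappa=2\bar a-R(x_0)/\kappa-a_1a_2/x_0\le0 .
$$
So $x_0\le x_*$ in all cases.

By (4.4), $W_*$ lies strictly below its limit $c$ for large real $s$. Suppose that nonnegative weights $w_l$ have $\operatorname{eff}(w_l)\to1$. By (3.1), their transforms converge pointwise to $W_*$. Each transform is nonincreasing in real $s$. Then so is $W_*$, which is a contradiction. ∎

### 4.3. Tail Index Estimation via Averaged Scores

For ranking, $w_*$ depends only on $\beta$ and the two candidates. For estimation, it depends on $\gamma_G$, and we show that a pilot estimate suffices.

Let $I=[\gamma_L,\gamma_U]$, with $0<\gamma_L<\gamma_G<\gamma_U<1/\beta$. Write $w_\gamma$ for the weight in Theorem 7 with $\gamma_1=\gamma_2=\gamma$. Let $\tilde\gamma$ be any consistent estimator with values in $I$, such as the single-threshold estimator of [3].

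**Theorem 9.** *Let Assumption 1 hold, and let $\hat\gamma$ maximize*
$$
L_n(\gamma)=\bar D_k\big(\mathrm{ES}_\beta(F_\gamma,\cdot),\,w_{\tilde\gamma}\big)
$$
*over $I$. Then $\sqrt k(\hat\gamma-\hat\gamma_H)\to0$ in probability. In particular, $\sqrt k(\hat\gamma-\gamma_G)\to N\big(\lambda/(1-\xi),\gamma_G^2\big)$ in distribution.*

*Proof.* Fix $s_0\in(\beta\gamma_U/2,1/2)$. For $w=c\,\delta_1+\omega(t)\,dt$, put
$$
N(w)=|c|+\Big(\int_0^1\omega^2t^{2s_0-1}dt\Big)^{1/2}.
$$
On the line $\operatorname{Re}s=s_0$, the function (4.3) is jointly continuous in $(\gamma,s)$, and (4.4) holds uniformly over $I$. By (4.5) and dominated convergence, $\gamma\mapsto w_\gamma$ is continuous and bounded with respect to $N$.

For $g$ satisfying Assumption 2, let $Z_n(t)=\sqrt k\{D_{\lceil kt\rceil}(g)-\mathbb Eg(Y^\circ)\}$. The Cauchy–Schwarz inequality gives
$$
\Big|\int Z_n\,dw\Big|\le N(w)\,\Xi_n(g),\qquad \Xi_n(g)=|Z_n(1)|+\Big(\int_0^1Z_n(t)^2t^{1-2s_0}dt\Big)^{1/2}. \tag{4.6}
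$$
By Lemma 4, $\mathbb E[\mathbf 1_{\Omega_n}Z_n(t)^2]\le C/t$. Hence $\mathbb E[\mathbf 1_{\Omega_n}\Xi_n(g)]\le C$, with a constant depending on $g$ only through $K$ and $\rho$.

Let $L(\gamma)=\mathbb E\,\mathrm{ES}_\beta(F_\gamma,Y^\circ)$. By Lemma 8(c), (4.6) and Fubini's theorem,
$$
\int_I|L_n^{(l)}-L^{(l)}|\,d\gamma=O_{\mathbb P}(k^{-1/2}),\qquad l=1,2,3.
$$
It follows that $L_n'\to L'$ and $L_n''\to L''$ uniformly on $I$, in probability. By (4.1), $L$ has its unique maximum at $\gamma_G$, and $L''(\gamma_G)<0$. So $\hat\gamma$ is consistent, and with probability tending to one,
$$
\hat\gamma-\gamma_G=-\frac{L_n'(\gamma_G)}{L''(\gamma_G)+o_{\mathbb P}(1)} .
$$

Take $h=\partial_\gamma\mathrm{ES}_\beta(F_\gamma,\cdot)|_{\gamma_G}$. Since $N(w_{\tilde\gamma}-w_{\gamma_G})\to0$ in probability, (4.6) and Theorem 7(i) give
$$
L_n'(\gamma_G)=\bar D_k(h,w_{\gamma_G})+o_{\mathbb P}(k^{-1/2})=m'(\gamma_G)(\hat\gamma_H-\gamma_G)+o_{\mathbb P}(k^{-1/2}).
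$$
Differentiating the identity $\int\partial_\gamma\mathrm{ES}_\beta(F_\gamma,y)\,dF_\gamma(y)=0$ shows that $m'(\gamma_G)=-L''(\gamma_G)$. This proves the equivalence. The limit law is Theorem 3 for $h=\log$ and $w=\delta_1$. ∎

## 5. Efficiency of Specific Scoring Rules

In this section, $\gamma=\gamma_G$ and $h$ is the derivative of the score at $\gamma$.

**CRPS.** Here $R(x)=1/x$, and (4.2) gives
$$
M\propto\frac{(1-s)(s+3-2\gamma)}{(s+1-\gamma)^2}.
$$
Partial fractions in (4.3) yield, for $\gamma<1$,
$$
w_*=\frac2{2-\gamma}\left[\delta_1+\frac{(1-\gamma)^2-(2-\gamma)^2\,t^{3-2\gamma}}{3-2\gamma}\,dt\right].
$$
The density is negative near $t=1$, in agreement with Theorem 7(ii).

**Power scores.** Let $S(F,y)=(1+\alpha)f(y)^\alpha-\alpha\int f^{1+\alpha}$ with $\alpha>0$ [1, 11]. The case $\alpha=1$ is the quadratic score. With $b=\alpha(1+\gamma)$, the function $\psi$ is affine in $(u-1)e^{-bu}$. Hence
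$$
M\propto\frac{(1-s)(s+d)}{(s+b)^2},\qquad d=\frac{b^3}{1+b+b^2}\in(0,b).
$$
Full efficiency is attained by the *probability* measure
$$
w_*\propto\delta_1+\frac{b^2-(b-d)^2t^d}{d}\,dt .
$$

**Brier score.** For the event $\{y>y_0\}$, with probability $q=y_0^{-1/\gamma}$, we have $M\propto q^s-q$. Its zeros are $s=1+2\pi il/\log q$, $l\in\mathbb Z$. Theorem 5(iii) and the product formula for $\sinh$ give
$$
\operatorname{eff}^*=\frac{q\log^2q}{(1-q)^2}<1 .
$$
Since $h$ is discontinuous, this example refers to Pareto data.

**Logarithmic moments.** For an integer $p\ge1$, let $S(F,y)=-\{(\log y)^p-\int(\log v)^p\,dF(v)\}^2$. Then $M\propto(1+z)^p-1$, and
$$
\operatorname{eff}^*=\prod_{1\le l<p/6}\{2\sin(\pi l/p)\}^4 .
$$
Averaging restores full efficiency if and only if $p\le6$. For $p\ge7$, Hurwitz's theorem shows that the extra zeros survive the addition of a small multiple of LogS. Strict propriety therefore does not guarantee $\operatorname{eff}^*=1$.

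Table 1 evaluates these formulas. The uniform weight on $(0,1]$ has $W=1+z$. Under this weight, the quadratic score at $\gamma=1$ is considerably more efficient than the logarithmic score, which reverses their order at a single threshold.

| Score | Single threshold | Uniform weight | Best weight |
|---|---|---|---|
| LogS | 1 | 0.500 | 1 |
| CRPS, $\gamma=0.5$ | 0.981 | 0.496 | 1 |
| CRPS, $\gamma=0.8$ | 0.930 | 0.386 | 1 |
| Quadratic, $\gamma=1$ | 0.396 | 0.887 | 1 |
| Brier, $q=1/2$ | 0.480 | 0.783 | 0.961 |
| Logarithmic moment, $p=6$ | 0.039 | 0.011 | 1 |
| Logarithmic moment, $p=7$ | 0.014 | 0.004 | 0.567 |

*Table 1. Efficiency relative to the Hill estimator at the same largest $k$. Only variances are compared. The last column is the supremum over all weights.*

**Remark 10.** Theorem 5 also gives the optimal smoothing of the moment estimator [6], whose uniform smoothing was studied in [16]. For $\gamma>0$, its linearization has
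$$
h(y)=(1-2/\gamma)\log y+\frac{(\log y)^2}{2\gamma^2},
$$
so $M(z)=z(\gamma+z)$. By the delta method, the infimum of the asymptotic variance over finitely supported weights is $\mathrm{GM}(M)=\max(1,\gamma^2)$, compared with $1+\gamma^2$ at a single threshold. This matches the Hill estimator exactly when $\gamma\ge1$.

## 6. Concluding Remarks

Once scores are averaged over thresholds, the attainable efficiency of a scoring rule is determined by the complex zeros of its expected score difference. Energy scores have no zeros beyond the real tie. Their inefficiency at a single threshold can therefore be removed entirely, although only with signed weights. The weights can also matter more than the rule: in Table 1, uniform averaging costs the CRPS far more than the switch from the logarithmic score does.

All comparisons here keep the largest number $k$ of order statistics fixed, and we do not address its selection [9]. For Energy scores, we have shown that the best nonnegative weight is inefficient, but we have not computed its efficiency. The bound for nonlinear rules is proved only on fixed finite grids of relative thresholds.
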